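# Balanced MDL Clusterings via Bipartite Adjacency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study balanced clusterings of the columns of a discrete data table under the minimum description length (MDL) criterion, which for two clusters is their mutual information. We show that on every table with $m$ rows, this criterion is within a factor $O(\log^3 m)$ of the cut criterion of an explicit bipartite object-feature graph, on all partitions at once. The factor does not depend on the number $n$ of columns, the alphabet, or the number of clusters, and a factor $\Omega(\log m/\log\log m)$ is necessary. As an application, we approximate the ratio cut and normalized cut under mutual information within $O(\log^3 m\sqrt{\log n})$, where general submodular methods give $O(\sqrt{n/\log n})$.

## 1 Introduction

Many learning tasks call for splitting a collection of variables into groups that can be modeled separately. Given a table with one column per variable, the MDL criterion charges a partition of the columns for the extra code length needed when each group is encoded on its own. For two groups this criterion is symmetric and submodular, so it can be minimized in polynomial time [2; 3]. The minimizer may cut off a single outlying variable, however, and one usually wants groups of comparable size. Narasimhan and Bilmes [1] proposed a local search for balanced clusterings under any submodular criterion, and singled out the criteria given by a bipartite object-feature graph as especially tractable. Later work sharpened this distinction. Bipartite criteria admit an $O(\sqrt{\log n})$ approximation, while for general submodular criteria the best possible ratio has order $\sqrt{n/\log n}$. This leaves open the position of MDL, whose value depends on interactions of every order and comes with no graph.

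In this paper we show that the MDL criterion of every table is a bipartite criterion, up to a factor polylogarithmic in the number of rows. The features are the pairs of rows, and their weights come from one pass over the columns. The converse also holds, so the two families of clustering problems have the same approximability up to this factor. No assumption is made about how the data were generated.

## 2 Preliminaries and Prior Work

Let $V=\{1,\dots,n\}$ index the columns of a table with $m\ge2$ rows, which may repeat. Let $X=(X_1,\dots,X_n)$ be a uniformly random row. We write $X_A$ for its restriction to $A\subseteq V$, and $X_{<j}$ for $(X_1,\dots,X_{j-1})$. Entropies are in nats. The *MDL criterion* of a partition $\Pi$ of $V$ is

$$\mathsf{mdl}(\Pi)=\sum_{A\in\Pi}H(X_A)-H(X).$$

For $\Pi=\{S,V\setminus S\}$ it equals the mutual information $I(S)=I(X_S;X_{V\setminus S})$.

Now take a bipartite graph between the objects $V$ and a set $F$ of features. Each feature $f$ has a weight $w_F(f)\ge0$ and a nonempty neighborhood $\mathrm{ne}(f)\subseteq V$. The *Bipartite Adjacency criterion* is

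$$\Gamma(\Pi)=\sum_{f\in F}w_F(f)\,\bigl(|\{A\in\Pi: A\cap\mathrm{ne}(f)\ne\emptyset\}|-1\bigr).$$

For two parts this is the function $\Gamma_c(S)$ of [1], the weight of the features adjacent to both sides. Equivalently, it is the cut function of the hypergraph with hyperedges $\mathrm{ne}(f)$.

Balance is measured by nonnegative weights $w$ on $V$ with $w(V)=1$, through

$$\mathsf{ratioCut}(S)=\frac{I(S)}{w(S)\,w(V\setminus S)},\qquad 
\mathsf{normCut}(S)=\frac{I(S)}{\min(w(S),w(V\setminus S))}.$$

Only sets with a positive denominator are allowed. The two quantities are within a factor 2 of each other.

Without balance, minimizing $I(S)$ is studied in [2] and, as the minimum information partition problem, in [4]. With balance, the best guarantee we know of in the literature is the ratio $O(\sqrt{n/\log n})$ of Svitkina and Fleischer [5]. It applies to all submodular criteria, and they show that it is optimal given only function values. For $\Gamma_c$, the method of Arora, Rao and Vazirani [6] gives $O(\sqrt{\log n})$ [7; 8]. Chen, Orecchia and Tani [9] extend this to polymatroidal cut functions. These include $\min(H(X_S),H(X_{V\setminus S}))$, which, unlike $I(S)$, can be large when the two sides are independent.

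Submodularity alone does not let us replace one criterion by the other. Approximating a symmetric submodular function can require a factor $\Omega(n)$ with graph cuts [10], and $\Omega(n^{1/3}/\log^2 n)$ with hypergraph cuts [11]. Our main result is that data tables behave much better. Throughout, $\ell=\lceil\ln m\rceil$.

**Theorem 1.** *From any table with $m$ rows and $n$ columns, one can compute deterministically, in $O(nm^2)$ arithmetic operations, a weighted bipartite graph with at most $m^2$ features such that every partition $\Pi$ of the columns satisfies*

$$\frac{\mathsf{mdl}(\Pi)}{6\ell}\;\le\;\Gamma(\Pi)\;\le\;178\,\ell^2\,\mathsf{mdl}(\Pi).$$

The proof uses only that every possible value of $X$ has probability at least $1/m$.

Several ingredients have antecedents. The unweighted graph, which records where each pair of rows differs, is the discernibility matrix of Skowron and Rauszer [12]. Coupling two sequences one symbol at a time is classical; see Marton [13]. Replacing disagreement probabilities by quadratic measures of dependence is the idea behind information percolation [14]. The new ingredient is a sequential coupling that has this quadratic behavior for arbitrary dependence on the past, while its marginals stay controlled on every row.

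We use the squared Hellinger distance $\mathrm{Hel}(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$, whose square root is a metric. The function $(s,t)\mapsto(\sqrt s-\sqrt t)^2$ is convex and homogeneous, and hence subadditive. We also use two standard comparisons with the Kullback–Leibler divergence (see [16] for the second):

$$\mathrm{Hel}(P,Q)\le \mathrm{KL}(P\|Q),\tag{1}$$

$$\mathrm{KL}(P\|Q)\le(2+\ln M)\,\mathrm{Hel}(P,Q)\quad\text{if }P\le MQ\text{ pointwise}.\tag{2}$$

## 3 Hellinger Distance and Thinned Couplings

A natural way to obtain features is to change one entry of a row, couple the remaining entries as closely as possible, and record which of them change. This overstates weak dependence. For two fair bits with correlation $\delta$, changing the first forces a change in the second with probability $\delta$, while their mutual information has order $\delta^2$. In this section we thin out such changes, at the price of marginals that are only approximately right.

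Let $p,p'$ be distributions on a finite alphabet, and let $0<\eta\le1$. For $a\ne b$ put

$$\beta_{ab}=\min(p_ap'_b,\;p_bp'_a),\qquad \gamma_{ab}=p_ap'_b-\beta_{ab}.$$

The *thinned coupling* $K=K_{p,p'}$ is the nonnegative matrix

$$K(a,a)=p_ap'_a+(1+\eta)\sum_{b\ne a}\beta_{ab},\qquad 
K(a,b)=\frac{\gamma_{ab}^2}{\max(\gamma_{ab},\,\eta\beta_{ab})}\quad(a\ne b),$$

with $0/0=0$. Exchanging $p$ and $p'$ transposes $K$.

**Proposition 2.** *The thinned coupling has the following properties.*

*(a) Row $a$ is zero if $p_a=0$, and otherwise $\sum_bK(a,b)\le p_a^{1-\eta}$.*

*(b) $\sum_{a\ne b}K(a,b)\le(6/\eta)\,\mathrm{Hel}(p,p')$.*

*(c) For any distributions $Q_a,Q'_b$ on a common finite set,*

$$\mathrm{Hel}\Bigl(\sum_ap_aQ_a,\ \sum_bp'_bQ'_b\Bigr)\le\sum_{a,b}K(a,b)\,\mathrm{Hel}(Q_a,Q'_b).$$

*Proof.* (a) Since $K(a,b)\le\gamma_{ab}$ and $\beta_{ab}+\gamma_{ab}=p_ap'_b$ for $b\neq a$, row $a$ sums to at most $p_a+\eta\sum_{b\ne a}\beta_{ab}$. Moreover,

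$$\sum_{b\ne a}\beta_{ab}\le\min\bigl(p_a(1-p'_a),\;p'_a(1-p_a)\bigr)\le p_a(1-p_a),$$

where we use the first term of the minimum if $p'_a\ge p_a$ and the second otherwise. The claim follows because $1+\eta(1-p_a)\le e^{\eta\ln(1/p_a)}$ for $p_a>0$.

For the rest of the proof, name the elements of each unordered pair $\{a,b\}$ so that $p_ap'_b\ge p_bp'_a$. For this pair write $\alpha=p_ap'_b$, $\beta=p_bp'_a$ and $\gamma=\alpha-\beta$. Then $K(b,a)=0$.

(b) We have $\alpha\le2\max(\beta,\gamma)$, and so $(\sqrt\alpha+\sqrt\beta)^2\le6\max(\beta,\gamma)$. Therefore

$$K(a,b)\le\frac{\gamma^2}{\eta\max(\beta,\gamma)}\le\frac6\eta(\sqrt\alpha-\sqrt\beta)^2.$$

Let $B=\sum_a\sqrt{p_ap'_a}$. By Lagrange's identity, the sum of $(\sqrt\alpha-\sqrt\beta)^2$ over all unordered pairs is $1-B^2$. This is at most $2(1-B)=\mathrm{Hel}(p,p')$.

(c) Fix a point $z$, and put $u_a=\sqrt{Q_a(z)}$, $v_a=\sqrt{Q'_a(z)}$ and $d_a=u_a-v_a$. It suffices to prove

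$$\Bigl(\sqrt{\textstyle\sum_ap_au_a^2}-\sqrt{\textstyle\sum_bp'_bv_b^2}\Bigr)^2\le\sum_{a,b}K(a,b)(u_a-v_b)^2.\tag{3}$$

Split the two sums on the left as

$$\begin{aligned}
\sum_ap_au_a^2&=\sum_ap_ap'_au_a^2+\sum_{\{a,b\}}(\alpha u_a^2+\beta u_b^2),\\
\sum_bp'_bv_b^2&=\sum_ap_ap'_av_a^2+\sum_{\{a,b\}}(\beta v_a^2+\alpha v_b^2).
\end{aligned}$$

By subadditivity, the left side of (3) is at most $\sum_ap_ap'_ad_a^2+\sum_{\{a,b\}}L_{ab}$, where

$$L_{ab}=\Bigl(\sqrt{\alpha u_a^2+\beta u_b^2}-\sqrt{\beta v_a^2+\alpha v_b^2}\Bigr)^2.$$

By the definition of $K(a,a)$, inequality (3) follows once we show

$$L_{ab}\le(1+\eta)\beta\,(d_a^2+d_b^2)+K(a,b)(u_a-v_b)^2.\tag{4}$$

First suppose that $\gamma\ge\eta\beta$, so that $K(a,b)=\gamma$. Then (4) follows from subadditivity, applied to the three pairs $(\beta u_a^2,\beta v_a^2)$, $(\beta u_b^2,\beta v_b^2)$ and $(\gamma u_a^2,\gamma v_b^2)$.

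Now suppose that $\gamma<\eta\beta$, so that $K(a,b)=\gamma^2/(\eta\beta)$. The plane vectors

$$\bigl(\alpha u_a+\beta u_b,\ \sqrt{\alpha\beta}\,(u_a-u_b)\bigr)\quad\text{and}\quad
\bigl(\beta v_a+\alpha v_b,\ \sqrt{\alpha\beta}\,(v_a-v_b)\bigr)$$

have squared lengths $(\alpha+\beta)(\alpha u_a^2+\beta u_b^2)$ and $(\alpha+\beta)(\beta v_a^2+\alpha v_b^2)$. Their lengths differ by at most the distance between them. Hence

$$\begin{aligned}
(\alpha+\beta)L_{ab}
&\le\bigl(\beta(d_a+d_b)+\gamma(u_a-v_b)\bigr)^2+\alpha\beta(d_a-d_b)^2\\
&\le(1+\eta)\beta^2\bigl[(d_a+d_b)^2+(d_a-d_b)^2\bigr]+(1+1/\eta)\gamma^2(u_a-v_b)^2\\
&\le2(1+\eta)\beta^2(d_a^2+d_b^2)+(2/\eta)\gamma^2(u_a-v_b)^2.
\end{aligned}$$

The second line uses $(s+t)^2\le(1+\eta)s^2+(1+1/\eta)t^2$ and $\alpha\le(1+\eta)\beta$. Dividing by $\alpha+\beta\ge2\beta$ gives (4). □

Part (c) says that $K$ bounds Hellinger distances just as a true coupling would. Part (b) says that its off-diagonal mass is quadratic in a weak perturbation. Part (a) will keep the error in the marginals from growing with the number of columns.

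## 4 Computing the Bipartite Graph

From now on $\eta=1/\ell$, so that $m^\eta\le e$. A *prefix* is an initial segment, possibly empty, of some row. For a prefix $x$, let $\mu(x)\ge1/m$ be the probability that $X$ begins with $x$. If $x$ is shorter than $n$, let $p^x$ be the conditional distribution of the next symbol.

We give a weight to each ordered pair of distinct prefixes of equal length:

$$\begin{aligned}
\omega(za,zb)&=\mu(z)\,p^z_a\,p^z_b&&\text{for }a\ne b,\\
\omega(xa,yb)&=\omega(x,y)\,K_{p^x,p^y}(a,b)&&\text{for }x\ne y.
\end{aligned}$$

These weights are symmetric. By Proposition 2(a) and its transpose, $K_{p^x,p^y}(a,b)$ vanishes unless $xa$ and $yb$ are both prefixes.

The features are the ordered pairs $f=(x,y)$ of distinct full rows, with

$$\mathrm{ne}(f)=\{j:x_j\ne y_j\},\qquad w_F(f)=\omega(x,y).$$

The matrix $K_{p^x,p^y}$ takes $O(|\mathrm{supp}\,p^x|\cdot|\mathrm{supp}\,p^y|)$ operations to compute. There are at most $m$ prefixes of each length, so each column costs $O(m^2)$ operations. All weights are rationals of $O(n\log m)$ bits.

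For example, let $X_1,X_2$ be independent fair bits and let $X_3=X_1\oplus X_2$. Every pairwise mutual information is zero, although every bipartition has $I(S)=\ln2$. The features of positive weight have neighborhoods $\{1,3\}$ and $\{2,3\}$, and every bipartition cuts one of them.

We first show that no prefix carries too much weight.

**Proposition 3.** *(a) Every prefix $x$ satisfies $\sum_{y\ne x}\omega(x,y)\le e\ell\,\mu(x)$.*

*(b) For distinct prefixes $x,y$ of equal length, the features $(x',y')$ in which $x'$ extends $x$ and $y'$ extends $y$ have total weight at most $e\,\omega(x,y)$.*

*Proof.* (a) Let $R(x)=\sum_{y\ne x}\omega(x,y)$. We show by induction that

$$R(x)\le\mu(x)^{1-\eta}\ln\frac1{\mu(x)}.$$

Both sides vanish for the empty prefix. By Proposition 2(a),

$$\begin{aligned}
R(xa)&\le R(x)\,(p^x_a)^{1-\eta}+\mu(x)\,p^x_a(1-p^x_a)\\
&\le\mu(xa)^{1-\eta}\Bigl(\ln\frac1{\mu(x)}+\ln\frac1{p^x_a}\Bigr),
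\end{aligned}$$

which completes the induction. Finally, $\mu(x)^{-\eta}\le e$ and $\ln(1/\mu(x))\le\ell$.

(b) Fix $x'$, and sum over the symbols of $y'$ from the last to the first. Proposition 2(a) gives

$$\sum_{y'}\omega(x',y')\le\omega(x,y)\Bigl(\frac{\mu(x')}{\mu(x)}\Bigr)^{1-\eta}\le e\,\omega(x,y)\,\frac{\mu(x')}{\mu(x)}.$$

Now sum over $x'$. □

We compare the two criteria one cluster at a time. For $A\subseteq V$, define

$$D(A)=H(X_A)-\sum_{j\in A}H(X_j\mid X_{<j}).$$

This is a form of Massey's directed information [15], from the other columns into $A$. Call the least element of $\mathrm{ne}(f)$ the *origin* of $f$. Let $C(A)$ be the total weight of the features that are adjacent to $A$ and have their origin outside $A$. Exactly one part of a partition contains the origin of a given feature, so

$$\mathsf{mdl}(\Pi)=\sum_{A\in\Pi}D(A),\qquad\Gamma(\Pi)=\sum_{A\in\Pi}C(A).\tag{5}$$

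The chain rule gives two expressions for $D(A)$. First, $H(X_A)=\sum_iI(X_i;X_A\mid X_{<i})$, and a term with $i\in A$ equals $H(X_i\mid X_{<i})$. Therefore

$$D(A)=\sum_{i\notin A}I(X_i;X_A\mid X_{<i}).\tag{6}$$

Second, for $j\in A$ and a prefix $x$ of length $j-1$, let $q^x$ be the distribution of $X_j$ given only that $X$ agrees with $x$ on $A\cap\{1,\dots,j-1\}$. Expanding $H(X_A)$ along the columns of $A$ gives

$$D(A)=\sum_{j\in A}\ \sum_{|x|=j-1}\mu(x)\,\mathrm{KL}(p^x\|q^x).\tag{7}$$

Each expression yields one half of the theorem.

**Proposition 4.** *For every $A\subseteq V$, we have $D(A)\le6\ell\,C(A)$.*

*Proof.* For a prefix $x$, let $Q^x$ be the distribution of the whole vector $X_A$ given that $X$ begins with $x$. Thus $Q^x=\sum_ap^x_aQ^{xa}$. Fix $i\notin A$. For $j\ge i$, let

$$T_j=\sum\omega(x,y)\,\mathrm{Hel}(Q^x,Q^y),$$

where the sum is over ordered pairs of prefixes of length $j$ that first differ in column $i$. Proposition 2(c) gives

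$$T_i\le T_{i+1}\le\dots\le T_n.$$

For a full row $x$, the distribution $Q^x$ is the point mass at $x_A$. So $T_n$ is twice the weight of the features that have origin $i$ and are adjacent to $A$.

At the other end of the chain, note that $Q^{za}\le mQ^z$ for every prefix $za$, because $p^z_a\ge1/m$. Hence

$$\begin{aligned}
I(X_i;X_A\mid X_{<i})
&=\sum_{|z|=i-1}\mu(z)\sum_ap^z_a\,\mathrm{KL}(Q^{za}\|Q^z)\\
&\le3\ell\sum_z\mu(z)\sum_ap^z_a\,\mathrm{Hel}(Q^{za},Q^z)&&[\text{by (2)}]\\
&\le3\ell\sum_z\mu(z)\sum_{a\ne b}p^z_ap^z_b\,\mathrm{Hel}(Q^{za},Q^{zb})&&[\text{by convexity}]\\
&=3\ell\,T_i\ \le\ 3\ell\,T_n.
\end{aligned}$$

Summing over $i\notin A$ and using (6) proves the claim. □

**Proposition 5.** *For every $A\subseteq V$, we have $C(A)\le24e^2\ell^2\,D(A)$.*

*Proof.* Consider a feature counted by $C(A)$, and let $j$ be its first neighbor in $A$. Its two rows begin with $xa$ and $yb$, where $x,y$ have length $j-1$ and $a\ne b$. The prefixes $x$ and $y$ are distinct, because the origin is outside $A$. They agree on $A$ by the choice of $j$, and so $q^x=q^y$.

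Let $\mathcal P_j$ be the set of ordered pairs of distinct prefixes of length $j-1$ that agree on $A$. Then

$$\begin{aligned}
C(A)&\le e\sum_{j\in A}\sum_{(x,y)\in\mathcal P_j}\omega(x,y)\sum_{a\ne b}K_{p^x,p^y}(a,b)&&[\text{Proposition 3(b)}]\\
&\le6e\ell\sum_{j\in A}\sum_{(x,y)\in\mathcal P_j}\omega(x,y)\,\mathrm{Hel}(p^x,p^y)&&[\text{Proposition 2(b)}]\\
&\le12e\ell\sum_{j\in A}\sum_{(x,y)\in\mathcal P_j}\omega(x,y)\bigl(\mathrm{Hel}(p^x,q^x)+\mathrm{Hel}(p^y,q^y)\bigr)&&[\text{as }q^x=q^y]\\
&\le24e^2\ell^2\sum_{j\in A}\ \sum_{|x|=j-1}\mu(x)\,\mathrm{Hel}(p^x,q^x).
\end{aligned}$$

The last step uses the symmetry of $\omega$ and Proposition 3(a). By (1) and (7), the final double sum is at most $D(A)$. □

Since $24e^2<178$, Theorem 1 follows from (5) and Propositions 4 and 5. The bounds are preserved under nonnegative combinations. They therefore also hold for the MDL criterion conditioned on a class label, and for sums of criteria from several tables with at most $m$ rows each.

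## 5 Balanced Clustering of Variables

Theorem 1 holds for all partitions at once. Under any balance constraint and any number of clusters, an approximation algorithm for Bipartite Adjacency thus becomes one for MDL, with a further factor $O(\log^3m)$. For two clusters we obtain the following.

**Corollary 6.** *There is a randomized polynomial-time algorithm that approximates the minimum of $\mathsf{ratioCut}$, and that of $\mathsf{normCut}$, within $\rho=O(\log^3m\sqrt{\log n})$ on every table.*

*Moreover, let $0<b'<b\le1/2$ and $b'\le1/3$. If both sides of $S^*$ have weight at least $b$, one can find in randomized polynomial time a set $U$ with $b'\le w(U)\le1-b'$ and $I(U)\le\rho\,I(S^*)/(b-b')$.*

*Proof.* For the first statement, Theorem 1 reduces the problem to approximating the ratio cut of $\Gamma_c$ within $O(\sqrt{\log n})$. This is known [7; 8; 9], and we recall the argument. Minimize

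$$\sum_fw_F(f)\max_{i,j\in\mathrm{ne}(f)}d_{ij}\qquad\text{subject to}\qquad\sum_{i<j}w_iw_jd_{ij}=1$$

over squared Euclidean distances $d$ that obey the triangle inequality. This semidefinite program is a relaxation of the ratio cut problem. By the line embedding theorem of [6], in the weighted form given in [7], we can compute in randomized polynomial time a vector $t\in\mathbb R^V$ with

$$|t_i-t_j|\le d_{ij}\ \text{ for all }i,j,\qquad\sum_{i<j}w_iw_j|t_i-t_j|=\Omega(1/\sqrt{\log n}).$$

Let $S_\theta=\{i:t_i\le\theta\}$. Then $\int\Gamma_c(S_\theta)\,d\theta$ is at most the value of the program, and $\int w(S_\theta)w(V\setminus S_\theta)\,d\theta=\Omega(1/\sqrt{\log n})$. So the best threshold gives the required set.

The second statement uses the standard reduction, as in [5]. Start with $U=\emptyset$. While $w(U)<b'$, let $w'$ be $w$ with the weights on $U$ set to zero. Both sides of $S^*$ have $w'$-weight at least $b-b'$. The first statement therefore gives a set $S$ with

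$$0<w'(S)\le w'(V)/2,\qquad I(S)\le\rho\,\frac{I(S^*)}{b-b'}\,w'(S).$$

Add $S$ to $U$. At termination, $b'\le w(U)\le(1+b')/2\le1-b'$. The values $w'(S)$ sum to at most 1. Since $I$ is nonnegative and submodular, $I(U)$ is at most the sum of the values $I(S)$. □

There is also a simple reduction in the other direction.

**Proposition 7.** *Take a bipartite graph with positive integer feature weights of sum $M$. For $0<\varepsilon<1$ and any integer $m\ge2M^2/\varepsilon$, there is an explicit table with $m$ rows and column set $V$ such that every partition $\Pi$ satisfies*

$$\Bigl|\frac m{1+\ln m}\,\mathsf{mdl}(\Pi)-\Gamma(\Pi)\Bigr|\le\varepsilon\max(1,\Gamma(\Pi)).$$

*Proof.* Repeat features so that each has weight 1. Give each feature $f$ a row containing its own nonzero symbol in the columns $\mathrm{ne}(f)$, and 0 elsewhere. Add $m-M$ rows of zeros. If $k_A$ features are adjacent to $A$, then

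$$H(X_A)=\frac{k_A}m\ln m-\Bigl(1-\frac{k_A}m\Bigr)\ln\Bigl(1-\frac{k_A}m\Bigr).$$

For $0\le z<1$ we have $z-z^2\le-(1-z)\ln(1-z)\le z$. So $mH(X_A)/(1+\ln m)$ lies between $k_A-k_A^2/m$ and $k_A$. Now $k_V=M$ and $\Gamma(\Pi)=\sum_{A\in\Pi}k_A-M$. The error is therefore at most

$$\frac1m\max\Bigl(M^2,\sum_{A\in\Pi}k_A^2\Bigr)\le\frac{M(M+\Gamma(\Pi))}m\le\varepsilon\max(1,\Gamma(\Pi)).\qquad\square$$

In a connected graph, $\Gamma(\Pi)\ge1$ for every nontrivial partition, so hardness results pass to the MDL criterion. Improving Corollary 6 to $o(\sqrt{\log n})$ would improve on [6] for graphs, and a recent preprint [17] shows that every constant factor is NP-hard there. Exact MDL bisection inherits the hardness of hypergraph bisection, which in turn inherits hardness from Densest $k$-Subgraph [18]. This explains the slack between $b$ and $b'$.

Finally, a polylogarithmic factor in Theorem 1 cannot be avoided, however the features are chosen.

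**Proposition 8.** *For infinitely many $m$, there is a binary table with $m$ rows such that any bipartite graph with $\Gamma_c(S)\le I(S)\le\kappa\,\Gamma_c(S)$ for all $S$ has $\kappa=\Omega(\log m/\log\log m)$.*

*Proof.* The proof is in the Appendix. □

The best exponent of $\log m$ in Theorem 1 thus lies between 1 and 3. We have not determined it.

## Appendix

*Proof of Proposition 8.* Let $k\ge2$ and $r=2^k-1$. Index the rows by $u\in\mathbb F_2^r$ and the columns by the nonzero $v\in\mathbb F_2^r$, and let the entry be $\langle u,v\rangle$. Then $m=2^r$, $n=2^r-1$ and $H(X_S)=\mathrm{rank}(S)\ln2$. If $|S|=r$, then $V\setminus S$ is too large to lie in a hyperplane. For such sets,

$$I(S)=\mathrm{rank}(S)\ln2.$$

Let $S_1$ consist of the nonzero vectors of a $k$-dimensional subspace, and let $S_2$ be a basis. Both sets have $r$ elements. For a uniformly random invertible linear map $g$, we have $I(gS_1)=k\ln2$ and $I(gS_2)=r\ln2$. We show that every feature is cut by $gS_1$ at least a quarter as often as by $gS_2$.

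A feature with one neighbor is never cut. Fix a neighborhood $E$ with $|E|\ge2$, and put $t=r|E|/n$. By the union bound,

$$\Pr[gS_2\text{ cuts }E]\le\min(1,t).$$

Let $N=|gS_1\cap E|$. The map $g$ sends any two distinct nonzero vectors to a uniformly random pair of distinct nonzero vectors. Hence $\mathbb E N=t$ and $\mathbb E[N(N-1)]\le t^2$, and so

$$\Pr[N>0]\ge\frac{(\mathbb EN)^2}{\mathbb E[N^2]}\ge\frac t{1+t}\ge\frac12\min(1,t).$$

Since $2r/n\le\min(1,t)$, we also have

$$\Pr[E\subseteq gS_1]\le(r/n)^2\le\tfrac14\min(1,t).$$

Subtracting, $\Pr[gS_1\text{ cuts }E]\ge\frac14\min(1,t)$, as claimed. Summing over the features gives

$$\frac{r\ln2}\kappa\le\mathbb E\,\Gamma_c(gS_2)\le4\,\mathbb E\,\Gamma_c(gS_1)\le4k\ln2.$$

Therefore $\kappa\ge r/(4k)=\Omega(\log m/\log\log m)$. □
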